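# On the Inadmissibility of Vanilla Model-Based Offline Reinforcement Learning with Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The vanilla model-based algorithm for offline reinforcement learning (offline RL) estimates transition probabilities by sample means and returns an optimal policy of the estimated model. We ask whether it can be improved in all Markov decision processes at once, without prior knowledge of the dynamics. When the data are sample paths, it can. For every discount factor, an explicit family of reward functions, and every sufficiently large number of paths, we construct an algorithm that also returns deterministic stationary policies, has at least the same expected value for every transition kernel, and has a strictly larger one for almost every kernel. This already happens with two states and two actions. In a two-state problem of this family, we prove that no such improvement exists if the number of samples from each state-action pair is fixed in advance. Finally, if the returned policy may switch once during execution, every consistent algorithm that returns stationary policies is dominated, for every nontrivial reward function.

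## 1 Introduction

In offline RL, a learner chooses a policy for an unknown environment using data that were logged under a behavior policy. The simplest method treats the empirical transition frequencies as the true model. Karabag and Topcu (2023) analyze this vanilla method when the data are paths of a Markov decision process (MDP), so that the number of samples from a state-action pair is random and depends on the outcomes. They also ask whether the sample mean can be improved, and propose an estimator for dynamics known to be almost deterministic.

We consider this question for policy optimization and remove the prior knowledge. Is there an algorithm whose policy has at least the expected value of the vanilla policy in every MDP, and a larger one in some? If there is none, the vanilla algorithm is *admissible*. Sample complexity bounds do not decide this, since they compare worst cases. There is also reason to expect admissibility: the sample mean of a fixed number of categorical observations is an admissible estimator (Johnson 1971; Brown 1981).

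The difficulty is that a competitor may not lose anywhere. At a kernel where the policies under consideration tie, its gain is zero, so the first-order changes of the gain must cancel exactly along the whole set of ties. We obtain this cancellation by coordinating changes on datasets with different numbers of samples.

We make three contributions.

1. We show that the vanilla algorithm is inadmissible with sample paths, over all transition kernels and among algorithms that return deterministic stationary policies. The result does not depend on how ties or unvisited pairs are treated.
2. We show that random sample counts can be the cause. In a two-state problem covered by the first result, the vanilla algorithm is admissible for every choice of fixed counts.
3. When policies may switch once, we determine the reward functions for which a consistent algorithm can be admissible. They are those for which one policy is optimal in every MDP.

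These results concern exact dominance, not rates. The gains in our general constructions are very small. We also give a structured example in which the regret is almost halved.

Sections 2 and 3 describe the setting. Section 4 treats stationary policies, and Section 5 treats switching policies. Section 6 discusses related work. All proofs are in the supplementary material.

## 2 Preliminaries

An MDP has $S\ge2$ nonterminal states, $A\ge2$ actions, known rewards $r(s,a)$, and an initial state $s_0$. After each action, the path terminates with probability $1-\gamma$, where $0<\gamma<1$. Otherwise, it moves to $q$ with probability $P(s,a,q)$. We call $P$ the *kernel* and $P(s,a,\cdot)$ a *row*. The set $\mathcal P$ of all kernels is a product of simplices. Open sets and Lebesgue measure are relative to this product. Shifting all rewards, or scaling them by a positive constant, does not affect any comparison below, so we do not normalize them.

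Until Section 5, a policy is deterministic and stationary. We write $V^\pi(s)$ for the expected total reward from $s$, and define
$$\mathrm{Adv}^\pi(s,a)=r(s,a)+\gamma\sum_qP(s,a,q)V^\pi(q)-V^\pi(s).$$
A policy is optimal if it maximizes the value at every state. It is the unique optimal policy exactly when all other actions have negative advantage. If $\pi$ and $\pi'$ differ only at $s$, the performance difference identity (Kakade and Langford 2002) gives
$$V^{\pi'}(s_0)-V^\pi(s_0)=x^{\pi'}(s)\,\mathrm{Adv}^\pi(s,\pi'(s)),\tag{1}$$
where $x^{\pi'}(s)$ is the expected number of visits to $s$.

A *count vector* $n$ assigns a nonnegative integer to each transition $(s,a,q)$. It is the exponent vector of the monomial $P^n=\prod P(s,a,q)^{n(s,a,q)}$. We use the following case of a theorem of Handelman (1988): a polynomial that is strictly positive on a product of simplices agrees there with a polynomial in the same variables whose coefficients are nonnegative.

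## 3 Offline Policy Optimization Problem

The learner observes $N$ independent paths from $s_0$, each until termination. They are generated by a known randomized stationary behavior policy that gives every action positive probability. The probability that the observed transitions have count vector $n$ is
$$C(n)P^n,\tag{2}$$
where $C(n)$ does not depend on $P$. We call $n$ *realizable* if $C(n)>0$.

An algorithm $\mathsf A$ is a possibly randomized map from datasets to policies. Its performance $J_P(\mathsf A)$ is the expected value at $s_0$ of the returned policy. An algorithm $\mathsf A'$ *dominates* $\mathsf A$ if $J_P(\mathsf A')\ge J_P(\mathsf A)$ for all $P\in\mathcal P$, with strict inequality for some $P$. An algorithm is *admissible* if it is not dominated.

### 3.1 Vanilla Model-Based Optimization

The vanilla algorithm $\mathsf A_{\rm van}$ returns an optimal policy for
$$\hat P(s,a,q)=\frac{n(s,a,q)}{\sum_{q'}n(s,a,q')}.$$
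This is the form of the estimator used in the proofs of Karabag and Topcu (2023). Unless stated otherwise, ties and unsampled rows may be handled arbitrarily.

### 3.2 Reaching a State Is Evidence

Consider a machine that earns reward while it works and can be repaired at a cost after it fails. Suppose that one operating mode looks very reliable in the data. The vanilla algorithm selects this mode and plans to pay for repairs.

The repair decision matters only after a failure. Suppose that one more failure in the data would make the algorithm abandon both the mode and the repairs. It then responds to the same evidence in opposite ways, depending on whether the last failure occurs during logging or during execution. By (2), the two situations contribute the same monomial to its performance. We can therefore trade decisions between them without knowing $P$.

## 4 Inadmissibility of Vanilla Model-Based Optimization

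We call a reward function a *repair problem* if, after a common shift, it satisfies the following conditions.

- The largest reward at every state $s\ne s_0$ is $0$.
- Some action $b$ at some state $s_1\neq s_0$ has reward $-c<0$.
- The two best-rewarded actions $a_1,a_2$ at $s_0$ have rewards $R_1\ge R_2$ with
$$\max\{R_1,\ c/\gamma\}<\frac{R_2}{1-\gamma}.\tag{3}$$

Condition (3) ensures that the decisions at both $s_0$ and $s_1$ depend on the kernel. For $S=2$, the repair problems contain a nonempty open set of reward functions. No restriction is placed on the kernel.

**Theorem 4.1.** *For every $S,A\ge2$, every $\gamma\in(0,1)$, and every repair problem, there is an $N_0$ with the following property. For every $N\ge N_0$, some algorithm $\mathsf A'$ returns only deterministic stationary policies and satisfies*
$$J_P(\mathsf A')\ge J_P(\mathsf A_{\rm van})\qquad\text{for all }P\in\mathcal P,$$
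*with strict inequality for almost every $P$. It differs from $\mathsf A_{\rm van}$ only on datasets in which every transition is observed and the estimated model has a unique optimal policy.*

The proof is in Appendix A. The competitor is randomized and uses the behavior policy. We obtain $N_0$ by compactness and do not bound it.

**Proof sketch for Theorem 4.1.** We first describe the changes in performance that a learner can produce.

**Lemma 4.2.** *Let $g_1,\dots,g_m$ be polynomials with nonnegative coefficients. Suppose that every exponent vector of $g_j$ is realizable and that $\mathsf A$ returns $\pi_j$ on every dataset with that count vector. For any policies $\pi_1',\dots,\pi_m'$, there are $\eta>0$ and an algorithm $\mathsf A'$, equal to $\mathsf A$ on all other datasets, such that for all $P$,*
$$J_P(\mathsf A')-J_P(\mathsf A)=\eta\sum_jg_j(P)\big(V^{\pi'_j}(s_0)-V^{\pi_j}(s_0)\big).$$

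Counts from paths obey flow constraints. Even so, we can prescribe one row exactly while making the other rows insensitive to a few extra samples. The *net outflow* of a count vector at a state is the number of transitions leaving the state minus the number entering it.

**Lemma 4.3.** *Fix a row, counts $\bar n$ for that row, and a nonempty open set $\mathcal U$ of values for the other rows. Let $\mathcal F$ be a finite set of count vectors with net outflow at most $L$ at every state. If $N\ge SL$, there is a count vector $n$ that equals $\bar n$ on the fixed row and has the following property. For every $f\in\mathcal F$, the vector $n+f$ is realizable and its other empirical rows lie in $\mathcal U$. All entries of $n$ outside the fixed row can be made arbitrarily large.*

Choose a zero-reward action, called *waiting*, at each $s\ne s_0$. For $i\in\{1,2\}$, let $\pi_{i0}$ take $a_i$ at $s_0$ and wait elsewhere. Let $\pi_{i1}$ be the same policy except that it takes the *repair* action $b$ at $s_1$. Write $V_{ij}=V^{\pi_{ij}}(s_0)$. A *failure* is a transition $(s_0,a_2,q)$ with $q\ne s_0$. The main step is an inequality that holds for all kernels.

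**Lemma 4.4.** *There are polynomials $g_1,g_2,g_3$ with nonnegative coefficients such that*
$$G=g_1\,(V_{20}-V_{21})+g_2\,(V_{11}-V_{10})+g_3\,(V_{21}-V_{10})$$
*is nonnegative on $\mathcal P$ and positive almost everywhere. The polynomial $g_1$ does not involve the row $(s_0,a_2)$, and every monomial of $g_2$ and $g_3$ contains a failure.*

To use this inequality, we need data on which one failure changes the vanilla policy from $\pi_{21}$ to $\pi_{10}$, and a few more samples cannot change it back. An almost deterministic row provides such data.

**Lemma 4.5.** *For every $L$, there are positive counts $\bar n$ for the row $(s_0,a_2)$ and a nonempty open set $\mathcal U$ such that the following hold whenever the other rows lie in $\mathcal U$.*

1. *If the row is the empirical distribution of $\bar n$, then $\pi_{21}$ is the unique optimal policy.*
2. *If at most $L$ samples, including at least one failure, are added to $\bar n$, then $\pi_{10}$ is the unique optimal policy.*

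Together, the four lemmas give an algorithm with gain $\eta P^nG$.

**Comparison with fixed sample counts.** The construction compares datasets with different numbers of samples from $(s_0,a_2)$. When these numbers cannot vary, the conclusion can reverse.

**Theorem 4.6.** *Consider the repair problem with $S=A=2$, $R_1=R_2=1$, and $0<c<\gamma$. Suppose that the learner receives a fixed positive number of independent samples from each row. These numbers may differ between rows. Then the vanilla algorithm that breaks ties toward $a_1$ and waiting is admissible among algorithms that return deterministic stationary policies.*

The proof is in Appendix B. With sufficiently many paths, the same algorithm is inadmissible in the same problem by Theorem 4.1.

**Size of the improvement.** With structural knowledge, the effect described in Section 3.2 can be substantial, even for fixed counts. Let $s_0$ lead to a winning state with reward $1$ with probability $p$, and otherwise to a losing state with reward $-1$. At either state, the learner may quit to an absorbing state or continue. Continuing returns to $s_0$ in one step after a loss and in $\ell+1\ge2$ steps after a win. All other rewards are zero, and only $p$ is unknown. Define
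$$D(p)=1-p\gamma^{\ell+2}-(1-p)\gamma^2.$$

Given $2k+1$ independent samples with $X$ wins, the vanilla policy always continues if $X>k$ and always quits otherwise. Let $\pi_{\rm win}$ continue only after a win. The *regret* of an algorithm is the optimal value minus its performance.

**Proposition 4.7.** *Modify the vanilla algorithm to return $\pi_{\rm win}$ if $X=k$, and also with probability $\gamma^\ell D(1/2)$ if $X=k+1$. The modified algorithm is at least as good for every $p$. For every $k$, the fraction of the regret that it removes tends, as $p\to1$, to*
$$\frac{\gamma^2-\gamma^{\ell+2}}{2(1-\gamma^{\ell+2})}.$$

This fraction approaches $\gamma^2/2$ as $\ell$ grows. The proof is in Appendix B.

## 5 Beyond Stationary Policies

Theorem 4.1 concerns one algorithm and one family of rewards. Both restrictions disappear if the competitor may return a *switching policy*. Such a policy follows one stationary policy and changes permanently to another if its path begins with a prescribed sequence of transitions.

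For the given $N$, we call an algorithm *consistent* if it has the following property. For every kernel $P$ with positive entries and a unique optimal policy, it returns that policy whenever $\hat P$ is sufficiently close to $P$ and every row has sufficiently many samples. Examples include the vanilla algorithm, planning with a Dirichlet posterior mean, and planning with the deterministic-favored estimator of Karabag and Topcu (2023). Pessimistic planning is also consistent if its penalties vanish as the row counts grow.

A reward function is *nontrivial* if no policy is optimal for every kernel.

**Theorem 5.1.** *Let $N\ge S^2$ and let the reward function be nontrivial. Every consistent algorithm that returns stationary policies is dominated by an algorithm that returns stationary or switching policies. The improvement is strict for almost every kernel.*

The proof is in Appendix C. The condition on the rewards is necessary, since otherwise a constant algorithm is both consistent and admissible.

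## 6 Related Work

Optimality results for model-based RL are mainly minimax results. Agarwal, Kakade, and Yang (2020) and Zurek and Chen (2026) analyze plug-in planning with a generative model. Li et al. (2024) obtain optimal offline rates with pessimism, and Karabag and Topcu (2023) treat vanilla planning with sample paths. In bandits, Xiao et al. (2021) show that greedy, optimistic, and pessimistic rules are all minimax optimal, and that no algorithm is optimal on every instance. These results do not determine whether an algorithm is dominated. We know of no earlier proof of inadmissibility for tabular plug-in planning.

For policy evaluation, Grünewälder and Obermayer (2011) compare the plug-in estimator with the best unbiased estimator from paths and show that neither is always better. Lam (2021) proves an asymptotic impossibility result for improving empirical optimization in smooth problems.

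Uniform improvements over plug-in decisions are known for a newsvendor with exponential demand (Liyanage and Shanthikumar 2005) and for Gaussian portfolio selection (Kan and Zhou 2007). They rescale a continuous decision within a parametric family. Here the policies form a finite set and the kernel is unrestricted. The contrast between Theorems 4.1 and 4.6 resembles the ancillarity paradox of Brown (1990), in which a random design destroys admissibility. Our proof of Theorem 4.6 is in the spirit of stepwise Bayes arguments (Brown 1981).

The closest work to Section 5 is by Ghosh et al. (2022). They show that Bayes-optimal offline policies can require adaptation during execution. Their comparison averages over a posterior, whereas ours holds for each kernel. The idea of changing choice probabilities in proportion to a payoff difference, so that the gain is a square, appears in absolutely expedient learning automata (Lakshmivarahan and Thathachar 1973).

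## 7 Conclusion

With sample paths, vanilla model-based optimization can be improved for all kernels simultaneously, without changing the class of returned policies. In a two-state example, fixing the sample counts removes every such improvement. If one policy switch is allowed, all consistent stationary algorithms are dominated in all nontrivial problems. We have not characterized all rewards that permit a stationary improvement, or determined the largest possible gain over unrestricted kernels.

## References

Agarwal, A.; Kakade, S.; and Yang, L. F. 2020. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Brown, L. D. 1981. A complete class theorem for statistical problems with finite sample spaces. *Annals of Statistics* 9.

Brown, L. D. 1990. An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* 18.

Ghosh, D.; Ajay, A.; Agrawal, P.; and Levine, S. 2022. Offline RL policies should be trained to be adaptive. *ICML*.

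Grünewälder, S.; and Obermayer, K. 2011. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83.

Handelman, D. 1988. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics* 132.

Johnson, B. McK. 1971. On the admissible estimators for certain fixed sample binomial problems. *Annals of Mathematical Statistics* 42.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kan, R.; and Zhou, G. 2007. Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis* 42.

Karabag, M. O.; and Topcu, U. 2023. On the sample complexity of vanilla model-based offline reinforcement learning with dependent samples. *AAAI*.

Lakshmivarahan, S.; and Thathachar, M. A. L. 1973. Absolutely expedient learning algorithms for stochastic automata. *IEEE Transactions on Systems, Man, and Cybernetics* 3.

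Lam, H. 2021. On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

Li, G.; Shi, L.; Chen, Y.; Chi, Y.; and Wei, Y. 2024. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics* 52.

Liyanage, L. H.; and Shanthikumar, J. G. 2005. A practical inventory control policy using operational statistics. *Operations Research Letters* 33.

Xiao, C.; et al. 2021. On the optimality of batch policy optimization algorithms. *ICML*.

Zurek, M.; and Chen, Y. 2026. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Supplementary Material

## A Proof of Theorem 4.1

**Proof of Lemma 4.2.** Let $g_{j,n}$ be the coefficient of $P^n$ in $g_j$. On data with count vector $n$, return $\pi_j'$ with probability $\eta g_{j,n}/C(n)$ for each $j$, and otherwise follow $\mathsf A$. Only finitely many count vectors are involved, so these probabilities sum to at most one for small $\eta$. The identity follows from (2). The argument also applies when the $\pi'_j$ are switching policies. ∎

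**Proof of Lemma 4.3.** Choose a point of $\mathcal U$ with positive rational entries. Since $A\ge2$, every state has a row other than the fixed one. Choosing uniformly among these rows gives an irreducible Markov chain with rational stationary transition frequencies. A multiple $m$ of these frequencies is a count vector with zero net outflow everywhere. It is positive outside the fixed row, and its empirical rows are the chosen point.

Form $n$ by adding to $Jm+\bar n$ the following transitions, all taken from rows other than the fixed one:

- one reversed transition for each transition in $\bar n$;
- $L$ transitions from $s_0$ to each other state.

For large integers $J$, the other empirical rows of every $n+f$ lie in $\mathcal U$.

Let $\tau(s)$ be $N\mathbf 1\{s=s_0\}$ minus the net outflow of $n+f$ at $s$. Since $N\ge SL$, all $\tau(s)$ are nonnegative, and they sum to $N$. Add a terminal vertex, $\tau(s)$ arcs from each $s$ to it, and $N$ arcs from it to $s_0$. The resulting directed multigraph is connected and balanced, so it has an Euler circuit. Cutting the circuit at the terminal vertex gives $N$ paths with count vector $n+f$. Every action has positive behavior probability, so $C(n+f)>0$. ∎

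**Proof of Lemma 4.4.**

*Step 1: the four values.* Let $h(q)$ be the probability of reaching $s_0$ from $q$ before termination when always waiting, with $h(s_0)=1$. Let $k(q)$ be the expected number of visits to $s_1$ before reaching $s_0$, starting from $q$ and repairing at $s_1$, with $k(s_0)=0$. Write $\mathrm w$ for the waiting action at $s_1$, and define
$$d=\gamma\sum_q\big(P(s_1,b,q)-P(s_1,\mathrm w,q)\big)h(q),$$
$$e_i=1-\gamma\sum_qP(s_0,a_i,q)h(q),\qquad k_i=\gamma\sum_qP(s_0,a_i,q)k(q),\qquad e_i'=e_i-dk_i.$$

The function $h+dk$ solves the linear equations for the probability of reaching $s_0$ when repairing. Hence $e_i$ and $e_i'$ are the probabilities of never returning to $s_0$ under $\pi_{i0}$ and $\pi_{i1}$. Both lie in $[1-\gamma,1]$. Conditioning on the first return gives
$$V_{i0}=\frac{R_i}{e_i},\qquad V_{i1}=\frac{R_i-ck_i}{e_i'},\qquad V_{i1}-V_{i0}=\frac{k_i(dV_{i0}-c)}{e_i'}.\tag{4}$$

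Set
$$v=dV_{10}-c,\qquad t=V_{21}-V_{10},\qquad T=\frac{dV_{20}-c}{e_2'},\qquad w=(v,t)^\top.$$
Then $V_{21}-V_{20}=k_2T$. Consequently $dV_{21}-c=(e_2'+dk_2)T=e_2T$, that is,
$$T=\frac{v+dt}{e_2}.\tag{5}$$

*Step 2: two properties of $T$.* First,
$$v\le0,\quad t\le0,\quad w\ne0\quad\Longrightarrow\quad T<0.\tag{6}$$
For $d>0$, this follows from (5). For $d\le0$, it follows from the definition of $T$, because $V_{20}>0$ and $c>0$.

Second, we have $R_2/e_2=V_{10}+t-k_2T$ and $dV_{10}=c+v$. Substituting into (5) gives
$$R_2T=V_{10}v+ct+vt+(v+dt)\left(t-\frac{k_2(v+dt)}{e_2}\right).$$
Thus, for a continuous matrix function $Q$ on $\mathcal P$,
$$T=\alpha^\top w+w^\top Qw,\qquad \alpha=\frac1{R_2}(V_{10},\,c)^\top>0.\tag{7}$$
Inequalities between vectors are entrywise.

*Step 3: continuous multipliers.* We claim that there are a continuous matrix function $M$ and $\varepsilon>0$ such that, on $\mathcal P$,
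$$\alpha+Mw>0,\qquad w^\top(M-Q)w\ge\varepsilon\|w\|^2.\tag{8}$$

Near a kernel with $w=0$, take $M=Q+I$.

At a kernel with $w\ne0$, there is a constant vector $\beta>0$ with $\beta^\top w>T$. Indeed, if an entry of $w$ is positive, take the corresponding entry of $\beta$ large. Otherwise, use (6) and take $\beta$ small. Near this kernel, put $M=(\beta-\alpha)w^\top/\|w\|^2$. Then $\alpha+Mw=\beta$, and (7) gives $w^\top(M-Q)w=\beta^\top w-T>0$.

So (8) can be satisfied near each kernel, with a local value of $\varepsilon$. Both conditions are convex in $M$. A partition of unity on a finite subcover of the compact set $\mathcal P$ proves the claim.

*Step 4: algebraic multipliers.* Let $\mathcal R$ be the ring of ratios of polynomials whose denominator is positive on $\mathcal P$ and does not involve the row $(s_0,a_2)$. We have $\det(I-\gamma B)>0$ for every substochastic matrix $B$. By Cramer's rule, $\mathcal R$ therefore contains $h(q)$, $k(q)$, $d$, $e_i$, $e_i'$, $k_i$, $V_{10}$, and $v$. It also contains
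$$e_2't=R_2-ck_2-e_2'V_{10}.$$

After halving $\varepsilon$, the conditions (8) survive small uniform perturbations of $M$. By the Weierstrass theorem, we may thus take $M=e_2'\widetilde M$ with $\widetilde M$ polynomial. The entries $B_1,B_2$ of $\alpha+Mw$ are then strictly positive elements of $\mathcal R$. By (4), (7), and (8),
$$\begin{aligned}
&k_1(V_{20}-V_{21})+k_2e_1'B_1(V_{11}-V_{10})+k_1k_2B_2(V_{21}-V_{10})\\
&\qquad=k_1k_2\,(B_1v+B_2t-T)\ \ge\ \varepsilon k_1k_2\|w\|^2.
\end{aligned}\tag{9}$$

The right side is positive almost everywhere. Indeed, $k_1k_2>0$ for positive kernels, and $v$ is a nonzero rational function, since it equals $-c$ when the repair and waiting rows coincide.

*Step 5: nonnegative coefficients.* Let $B$ be the transition matrix of the repairing policy restricted to the states other than $s_0$. The expansion of a cofactor along simple paths gives, for $q\neq s_0$,
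$$k(q)=\sum_\zeta\gamma^{|\zeta|}P^\zeta\,\frac{\det(I-\gamma B_{-\zeta})}{\det(I-\gamma B)}.$$
Here $\zeta$ ranges over simple paths from $q$ to $s_1$ that follow this policy and avoid $s_0$. Its number of transitions is $|\zeta|$, and $B_{-\zeta}$ omits its vertices.

Each of the three multipliers on the left of (9) is therefore a finite sum of monomials times strictly positive elements of $\mathcal R$. In the first multiplier, nothing involves the row $(s_0,a_2)$. In the other two, the factor $k_2$ puts a failure in every monomial.

Multiply (9) by a common positive denominator that does not involve this row. Applying Handelman's theorem to each of the resulting strictly positive polynomial factors gives $g_1,g_2,g_3$. ∎

**Proof of Lemma 4.5.** We first specify one value of the other rows.

- Waiting leads to $s_0$ with probability $\delta$ and otherwise stays in place.
- Repairing leads to $s_0$ with probability $\theta$ and otherwise stays at $s_1$.
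- Action $a_1$ leads to $s_1$ with probability $y$ and otherwise stays at $s_0$.
- Any remaining action at $s_0$ leads to $s_1$. Any remaining action elsewhere stays in place.

Then $h(q)=h:=\gamma\delta/(1-\gamma+\gamma\delta)$ for all $q\ne s_0$. If $x$ is the total failure probability, we have
$$V_{20}=\frac{R_2}{1-\gamma+\gamma x(1-h)},\qquad V_{10}=\frac{R_1}{1-\gamma+\gamma y(1-h)},\qquad d=\gamma(\theta-\delta)(1-h).$$
By (3), we can fix $\delta>0$ so small that
$$z_*:=\max\left\{\frac{R_1}{1-\gamma h},\ \frac{c}{\gamma(1-\delta)(1-h)}\right\}<\frac{R_2}{1-\gamma}.$$

Let $\bar n$ consist of $K$ samples, with one transition to each $q\ne s_0$ and the rest to $s_0$. Its failure frequency is $x_0=(S-1)/K$. Every extension in part 2 has failure frequency at least $x_1=S/(K+L)$. Let $z_0,z_1$ be the values of $V_{20}$ at $x_0,x_1$. For large $K$,
$$z_*<z_1<z_0<\frac{R_2}{1-\gamma}.$$
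Since $R_1\ge R_2$, the intermediate value theorem gives $y\in(0,1)$ and $\theta\in(\delta,1)$ with
$$z_1<V_{10}<c/d<z_0.$$

We have $k_1,k_2>0$. For the row given by $\bar n$, (4) yields
$$V_{21}>V_{20}>V_{10}>V_{11}.$$
For each extension, it yields $V_{10}>V_{20}$ and $V_{10}>V_{11}$. By (1), the alternatives among $a_1,a_2$ at $s_0$, and among waiting and repairing at $s_1$, have negative advantage relative to the claimed policy.

In either case, the claimed policy has positive value at every state and satisfies $V(s_1)<V(s_0)$. A remaining action at $s\ne s_0$ has advantage at most $-(1-\gamma)V(s)<0$. A remaining action at $s_0$ is strictly worse than $a_1$, since its reward is at most $R_1$ and $y<1$. Hence the claimed policy is uniquely optimal.

There are finitely many extensions, so all these strict inequalities hold on one neighborhood $\mathcal U$ of the specified rows. ∎

**Proof of Theorem 4.1.** Take $g_1,g_2,g_3$ from Lemma 4.4. Let $L$ be their largest degree, let $\mathcal F$ be the set of their exponent vectors, and put $N_0=SL$. Take $\bar n$ and $\mathcal U$ from Lemma 4.5, and then $n$ from Lemma 4.3.

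Every exponent vector of $P^ng_j$ is realizable and has positive entries. On those of $P^ng_1$, the estimated model has the unique optimal policy $\pi_{21}$. On those of $P^ng_2$ and $P^ng_3$, it has the unique optimal policy $\pi_{10}$. Apply Lemma 4.2 with the replacement policies $\pi_{20}$, $\pi_{11}$, and $\pi_{21}$, respectively. The gain is $\eta P^nG$, which is nonnegative everywhere and positive almost everywhere. ∎

## B Proofs of Theorem 4.6 and Proposition 4.7

**Proof of Theorem 4.6.** Write $u_i=P(s_0,a_i,s_0)$. Let $y_0$ and $y_1$ be the probabilities that waiting and repairing lead to $s_0$. Solving the Bellman equations gives
$$(1-\gamma)V_{ij}=1-\phi_j(u_i),\qquad \phi_j(u)=\frac{(1+jc)(1-u)}{1/\gamma+y_j-u},\qquad \phi_j'<0.$$
Put $F(y)=y_1-(1+c)y_0-c/\gamma$. Then $\phi_0(0)-\phi_1(0)$ is $F(y)$ times a positive function of $y$. Since $c<\gamma$, the function $F$ takes both signs on $(0,1)^2$.

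The vanilla algorithm chooses $a_1$ exactly when $\hat u_1\ge\hat u_2$. It repairs exactly when $F(\hat y)+c\max_i\hat u_i>0$.

Let $Z=(Z_1,Z_2)$ and $Y=(Y_0,Y_1)$ count the sampled transitions to $s_0$ in the four rows. By sufficiency, we may assume that a competitor depends only on $(Z,Y)$. Suppose that it is at least as good for every kernel and sometimes differs from the vanilla algorithm. Let $m$ be the smallest value of $Z_1+Z_2$ at which it differs with positive probability. Set $u_i=\epsilon\xi_i$ with $\xi_i>0$.

*Changes at $s_1$.* Let $H_{Z,Y}$ be the probability that the competitor changes the action at $s_1$. Let $\sigma_{Z,Y}=1$ if the vanilla policy waits, and $-1$ otherwise. Divide the difference in performance by $\epsilon^m$ and let $\epsilon\to0$. For positive constants $C_Z$, we get
$$\sum_{Z_1+Z_2=m}C_Z\,\xi^Z\,F(y)\sum_Y\sigma_{Z,Y}H_{Z,Y}\Pr\nolimits_y(Y)\ge0.$$
Suppose that some $H_{Z,Y}$ in this sum is positive, and take such a $Z$ with the smallest $Z_1$. Letting $\xi_1\to0$ with $\xi_2=1$ shows that
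$$F(y)\sum_Y\sigma_{Z,Y}H_{Z,Y}\Pr\nolimits_y(Y)\ge0\qquad\text{for all }y.\tag{10}$$

For this $Z$, choose $\vartheta$, different from every possible $F(\hat y)$, such that the vanilla policy repairs exactly when $F(\hat y)>\vartheta$. Choose $\lambda>0$ and $\bar y\in(0,1)^2$ with $\lambda F(\bar y)=-\vartheta$. Give the $y_j$ independent $\mathrm{Beta}(\lambda n_j\bar y_j,\lambda n_j(1-\bar y_j))$ priors, where $n_j$ is the sample size of the corresponding row. Since $F$ is affine,
$$\mathbb E[F(y)\mid Y]=\frac{F(\hat y)-\vartheta}{1+\lambda},$$
which has sign $-\sigma_{Z,Y}$. The prior expectation of the left side of (10) is therefore negative, a contradiction. So, when $Z_1+Z_2=m$, the competitor changes only the action at $s_0$.

*Changes at $s_0$.* Fix $y\in(0,1)^2$ with $F(y)=0$. All differences between the four values are now $O(\epsilon)$. Divide the difference in performance by $\epsilon^{m+1}$ and let $\epsilon\to0$. We obtain
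$$(\xi_2-\xi_1)\left(\sum_{Z\in\mathcal Z_1}H_Z\xi^Z-\sum_{Z\in\mathcal Z_2}H_Z\xi^Z\right)\ge0.$$
Here $\mathcal Z_i$ contains the $Z$ with $Z_1+Z_2=m$ at which the vanilla algorithm chooses $a_i$. The coefficients $H_Z$ are nonnegative and not all zero.

Every element of $\mathcal Z_2$ has a smaller $Z_1$ than every element of $\mathcal Z_1$. If the second sum is nonzero, the inequality fails as $\xi_1\to0$ with $\xi_2=1$. If it is zero, the inequality fails for $\xi_1>\xi_2$. Hence no such competitor exists. ∎

**Proof of Proposition 4.7.** Put $\lambda=\gamma^{\ell+2}$ and $F=\gamma(2p-1)$. Always quitting, following $\pi_{\rm win}$, and always continuing have values $F$, $F/(1-p\lambda)$, and $F/D(p)$. Adding the changes at $X=k$ and $X=k+1$ gives the gain
$$\binom{2k+1}{k}\big(p(1-p)\big)^{k+1}\frac{\lambda F}{1-p\lambda}\left(1-\frac{D(1/2)}{D(p)}\right).$$
Since $D$ is positive and increasing, the last factor has the sign of $F$. The gain is therefore nonnegative.

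As $p\to1$, the vanilla regret is asymptotic to
$$\binom{2k+1}{k}(1-p)^{k+1}\frac{\lambda\gamma}{1-\lambda}.$$
The ratio of the gain to the regret tends to $1-D(1/2)/D(1)$, which is the stated fraction. ∎

## C Proof of Theorem 5.1

*A tie between two policies.* The optimal value function $V^*$ is nonconstant for every kernel. Otherwise, $\max_ar(s,a)$ would not depend on $s$, and maximizing the immediate reward would be optimal for all kernels.

Some positive kernel $\bar P$ has more than one optimal policy. Otherwise, the optimal policy would be locally constant on the connected interior of $\mathcal P$, and by continuity one policy would be optimal everywhere. Choose optimal policies $\pi,\pi'$ for $\bar P$ that differ at a single state $s$, and let $q$ minimize $V^*$.

Move every row used by neither policy slightly toward the point mass at $q$. This preserves $V^*$ and makes the corresponding actions strictly suboptimal. We may thus assume that only $\pi$ and $\pi'$ can be optimal near $\bar P$.

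Let $\bar p$ be the row $(s,\pi(s))$. Near $\bar p$, choose a positive rational row $p^+$ and a row $p^-=(1-\theta)p^++\theta\delta_q$, where $\theta\in(0,1)$ is rational and $\delta_q$ is the point mass at $q$, such that
$$p^-\cdot V^*<\bar p\cdot V^*<p^+\cdot V^*.$$
The value of $\pi'$ does not depend on this row. Replacing $\bar p$ by $p^+$ therefore makes $\pi$ uniquely optimal, and replacing it by $p^-$ makes $\pi'$ uniquely optimal.

*A polynomial with the sign of the value difference.* Let $P_\pi$ be the transition matrix of $\pi$, and define
$$F=\det(I-\gamma P_\pi)\,\mathrm{Adv}^\pi(s,\pi'(s)),\qquad \Delta=V^{\pi'}(s_0)-V^\pi(s_0).$$
By Cramer's rule, $F$ is a polynomial of degree at most $S$. It is nonzero at the kernel with row $p^+$. By (1), $F\Delta$ is nonnegative everywhere and positive almost everywhere. Write $F=F_+-F_-$, where $F_\pm$ have nonnegative coefficients and degree at most $S$.

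*The datasets.* Take a large $K$ such that $\bar n=Kp^+$ and $J=K\theta/(1-\theta)$ are integral. Let $\xi$ be the following closed walk under $\pi$. It moves from $s_0$ to $s$, repeats $s\to q\to s$ a total of $J$ times, and returns to $s_0$. We omit the first and last moves if $s=s_0$, and use $J$ self-loops if $q=s$. We also write $\xi$ for its count vector.

Let $f$ be any count vector with at most $S$ transitions. As $K\to\infty$, the empirical row $(s,\pi(s))$ of $\bar n+f$ tends to $p^+$, and that of $\bar n+\xi+f$ tends to $p^-$.

Fix a large $K$. Since $\xi$ has zero net outflow, we can apply Lemma 4.3 with $L=S$, with $\mathcal F$ consisting of all these $f$ and $\xi+f$, and with $\mathcal U$ a small neighborhood of the other rows of $\bar P$. By consistency, we obtain $n$ such that the algorithm returns $\pi$ on every $n+f$ and $\pi'$ on every $n+\xi+f$.

*The improvement.* Let $\tilde\pi$ follow $\pi$ and switch to $\pi'$ if its path begins with $\xi$. Since $\xi$ ends at $s_0$,
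$$V^{\tilde\pi}(s_0)-V^\pi(s_0)=\gamma^{|\xi|}P^\xi\Delta.$$
In Lemma 4.2, replace $\pi$ by $\tilde\pi$ with the multiplier $\gamma^{-|\xi|}P^nF_+$, and replace $\pi'$ by $\pi$ with the multiplier $P^{n+\xi}F_-$. The total gain is
$$\eta P^{n+\xi}(F_+-F_-)\Delta=\eta P^{n+\xi}F\Delta,$$
which is nonnegative for every kernel and positive for almost every kernel. ∎
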